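# A Short Proof of the Error Bound for Precision Matrix Estimation from Multiple Compositional Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microbiome studies often record several compositions on each subject, and a precision matrix describes the conditional dependence among the underlying abundances. Zhang, Fang and Hu (2026) introduced the Amcoda estimator of this matrix and bounded its entrywise error under sub-Gaussian and polynomial-type tails. This paper gives a short, self-contained proof of their theorem. Markov's inequality, applied to one positive product, controls second moments and sample means in both tail regimes. A matrix identity then gives the error bound. No truncated variables, Bernstein inequality or generalized inverse are needed. The proof has explicit constants, removes a growth condition, and gives a smaller identification error when a smaller tuning parameter is used.

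*Key words and phrases:* Compositional data, constrained $\ell_1$-minimization, heavy tails, Markov's inequality, precision matrix estimation.

## 1. Introduction

A composition records abundances only up to a common factor. When several compositions are measured on one subject, such as a bacterial and a fungal profile, one factor is lost for each. An error bound for the precision matrix of the $p$ latent log-abundances therefore faces three obstacles: (i) the observable covariance matrix is singular; (ii) under polynomial tails, $p^2$ entries must be controlled at a cost in probability that is only linear in $p$; and (iii) the data are centered by estimated means.

Earlier analyses follow the study of CLIME by Cai, Liu and Luo (2011). Light tails are treated by exponential moments. Heavy tails are treated separately, by truncating the variables, bounding the resulting shift of their means and applying Bernstein's inequality. The sample means need a further argument in each regime; see also Xue, Ma and Zou (2012). For one composition, the analysis of CARE by Zhang, Wang and Lin (2025) first transfers the tail conditions to the centered log-ratio variables and their images under the precision matrix. For several compositions, Zhang, Fang and Hu (2026), hereafter ZFH, motivate Amcoda through a Moore–Penrose inverse. Their main result, Theorem 1, bounds its entrywise error under tail conditions in only $2p$ directions.

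This paper proves that theorem with a single deviation argument, based on the function

$$
\psi(x)=1+x+x^2\exp\{\min(|x|,L)\}.
$$

Since $\psi$ is positive everywhere, Markov's inequality applies to products of its values. It dominates $e^x$ on $[-L,L]$, and its linear term is uncut, so no mean is shifted. The two tail regimes are the choices $L=\infty$ and $L=1$. The sample means are covered by counting the constant $1$ among the variables.

Several ingredients are borrowed. Products of positive quadratic factors are used by Catoni (2012, Proposition 2.1) to analyze a robust mean. Setting aside the event of a large observation goes back at least to Fuk and Nagaev (1971). For $L=\infty$, the calculation is essentially the light-tail calculation of Cai, Liu and Luo (2011). The final matrix identity appears in Cai, Liu and Zhou (2016), and the split into estimation and identification errors is as in CARE and ZFH. The contribution here is to merge the separate deviation arguments into one and to reduce the compositional part to elementary bounds on a projection.

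Section 2 sets out the model and the estimator. Section 3 states the results, Section 4 compares the proof with earlier ones, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

## 2. Methods

### 2.1 Preliminaries

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_{\max}$ the largest absolute entry, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. Hölder's inequality gives

$$
\|\mathbf A^\top\mathbf D\|_{\max}\le\min\{\|\mathbf A\|_1\|\mathbf D\|_{\max},\ \|\mathbf A\|_{\max}\|\mathbf D\|_1\}. \tag{2.1}
$$

Let $\boldsymbol Y\in\mathbb R^p$, $p\ge2$, have covariance matrix $\boldsymbol\Sigma_0$ and precision matrix $\boldsymbol\Omega_0=\boldsymbol\Sigma_0^{-1}$. It is divided into blocks $\boldsymbol Y^{(1)},\dots,\boldsymbol Y^{(d)}$ of sizes $p_1\ge\dots\ge p_d$. The observed vector $\boldsymbol X$ has blocks

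$$
\boldsymbol X^{(i)}=\frac{\exp(\boldsymbol Y^{(i)})}{\mathbf 1_{p_i}^\top\exp(\boldsymbol Y^{(i)})},\qquad i=1,\dots,d.
$$

Let $\mathbf P$ be block diagonal with blocks $\mathbf 1_{p_i}\mathbf 1_{p_i}^\top/p_i$, and let $\mathbf G=\mathbf I_p-\mathbf P$. Both are orthogonal projections, $\mathbf G\log(\boldsymbol X)=\mathbf G\boldsymbol Y$, and

$$
\|\mathbf G\|_2\le1,\qquad \|\mathbf G\|_1\le2,\qquad \|\mathbf P\|_{\max}=\frac1{p_d},\qquad \|\mathbf P\boldsymbol a\|_2\le\frac{\|\boldsymbol a\|_1}{\sqrt{p_d}}. \tag{2.2}
$$

The last bound holds for every vector $\boldsymbol a$ because each column of $\mathbf P$ has length at most $p_d^{-1/2}$.

For $0\le q<1$ and $r>1$, the class $\mathcal U_{q,r}(s_0(p),M_p)$ consists of the symmetric matrices $\boldsymbol\Omega=(\omega_{kl})$ with eigenvalues in $[1/r,r]$ such that $\|\boldsymbol\Omega\|_1\le M_p$ and $\max_l\sum_k|\omega_{kl}|^q\le s_0(p)$. Here $0^0=0$.

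### 2.2 The Amcoda estimator

Take $n\ge2$ independent copies $(\boldsymbol X_s,\boldsymbol Y_s)$ of $(\boldsymbol X,\boldsymbol Y)$. Let $\mathbf S$ be the sample covariance matrix of the $\boldsymbol Y_s$, centered at the sample mean and with divisor $n-1$. The sample covariance matrix of the observable vectors $\mathbf G\log(\boldsymbol X_s)$ is then $\widehat{\boldsymbol\Sigma}_c=\mathbf G\mathbf S\mathbf G$. Let $\widetilde{\boldsymbol\Omega}=(\widetilde\omega_{kl})$ be any solution of

$$
\min_{\boldsymbol\Omega}\|\boldsymbol\Omega\|_1\quad\text{subject to}\quad\|\widehat{\boldsymbol\Sigma}_c\boldsymbol\Omega-\mathbf G\|_{\max}\le\lambda. \tag{2.3}
$$

The feasible set is closed, so a solution exists whenever it is nonempty. The Amcoda estimator $\widehat{\boldsymbol\Omega}$ places in positions $(k,l)$ and $(l,k)$ whichever of $\widetilde\omega_{kl}$ and $\widetilde\omega_{lk}$ is smaller in absolute value, with ties broken arbitrarily.

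Minimizing the $\ell_1$-norm of each column separately, as in CARE, also solves (2.3). Such a solution will be called *columnwise*.

## 3. Theoretical properties

Shifting $\boldsymbol Y$ does not change the estimator, so assume $E\boldsymbol Y=\mathbf 0$, as ZFH do. Write

$$
t=\sqrt{\frac{\log p}{n}},\qquad 
\mathcal Z=\left\{\frac{\boldsymbol a^\top\boldsymbol Y}{\|\boldsymbol a\|_2}:\ \boldsymbol a\text{ is a nonzero column of }\mathbf I_p\text{ or }\mathbf G\boldsymbol\Omega_0\right\}.
$$

The set $\mathcal Z$ has at most $2p$ members. The two alternative tail assumptions of ZFH read as follows.

**Condition 1.**

(i) (*Sub-Gaussian tails*) For some $\eta>0$ and $K<\infty$, every $U\in\mathcal Z$ has $E\exp(\eta U^2)\le K$.

(ii) (*Polynomial-type tails*) For some $\tau>4$ and $K<\infty$, every $U\in\mathcal Z$ has $E|U|^\tau\le K$.

**Theorem 1.** *Let $\boldsymbol\Omega_0\in\mathcal U_{q,r}(s_0(p),M_p)$ and $\theta>0$. There are $\eta_1,\eta_2>0$, depending only on $r$, $\theta$ and the constants in Condition 1, with the following property. If $(\log p)/n\le\eta_2$ and*

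$$
\lambda\ge\frac{\|\boldsymbol\Omega_0\|_1}{\sqrt{p_d}\,\lambda_{\min}(\boldsymbol\Omega_0)}+\eta_1t, \tag{3.1}
$$

*then $\boldsymbol\Omega_0$ is feasible for (2.3) and*

$$
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_{\max}\le4M_p\lambda \tag{3.2}
$$

*with probability at least*

*(a) $1-18p^{-\theta}$ under Condition 1(i);*

*(b) $1-18p^{-\theta}-2Kp\,n^{1-\tau/4}(\log p)^{\tau/4}$ under Condition 1(ii).*

Theorem 1 (proved in Supplementary Text S2) contains both parts of Theorem 1 of ZFH. Their tuning parameter

$$
\lambda=\frac{\sqrt p+1}{p_d\,\lambda_{\min}(\boldsymbol\Omega_0)}\|\boldsymbol\Omega_0\|_1+\eta_1t \tag{3.3}
$$

satisfies (3.1) because $p\ge p_d$, and it is at most $2rM_p\sqrt p/p_d+\eta_1t$. With $C_1=4\max(\eta_1,2r)$, inequality (3.2) therefore gives their bound

$$
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_{\max}\le C_1M_p\left(\sqrt{\frac{\log p}{n}}+M_p\frac{\sqrt p}{p_d}\right).
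$$

The failure probability is $O(p^{-\theta})$ in (a). When $p\le Cn^{\tau_0}$, it is $O\{p^{-\theta}+n^{-\tau/4+1+\tau_0}(\log p)^{\tau/4}\}$ in (b). These are the probabilities that they state. Their assumption $M_p=o(\sqrt p)$ is not needed.

Equality in (3.1) reduces the identification term from $M_p^2\sqrt p/p_d$ to $M_p^2/\sqrt{p_d}$. This matters when the blocks are numerous or unbalanced. For example, if $p_d\le\sqrt p$, then (3.3) exceeds $1$ and forces $\widehat{\boldsymbol\Omega}=\mathbf 0$. With the smaller choice, the error bound tends to zero whenever $M_p$ is bounded, $t\to0$ and $p_d\to\infty$.

The proof uses one lemma (proved in Supplementary Text S1). For a function $W$ of $\boldsymbol Y$, let $W_s$ be its value at $\boldsymbol Y_s$ and let $\overline W=n^{-1}\sum_sW_s$.

**Lemma 1.** *Let $\theta>0$, $t\le1$, $1\le L\le\infty$ and $e\le B<\infty$. Suppose that*

$$
E\big[U^4\exp\{\min(tU^2,L)\}\big]\le B\qquad\text{for all }U\in\mathcal Z, \tag{3.4}
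$$

*and put $\kappa=2B+\theta+2$. Outside an event of probability at most $18p^{-\theta}+n\sum_{U\in\mathcal Z}\Pr(tU^2>L)$,*

$$
|\overline{UV}-E(UV)|\le\kappa t\qquad\text{for all }U,V\in\mathcal Z\cup\{1\}. \tag{3.5}
$$

Bounds in other norms and support recovery follow from Theorem 1 (proved in Supplementary Text S3).

**Corollary 1.** *Put $\varepsilon=4M_p\lambda$. The following hold on the event of Theorem 1.*

*(a) For a columnwise solution,*

$$
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_2\le\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_1\le2s_0(p)\varepsilon^{1-q},\qquad
\frac1p\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_{\mathrm F}^2\le2s_0(p)\varepsilon^{2-q}.
$$

*(b) If $\tau_{np}\ge\varepsilon$ and every nonzero entry of $\boldsymbol\Omega_0$ exceeds $2\tau_{np}$ in absolute value, then hard thresholding of $\widehat{\boldsymbol\Omega}$ at $\tau_{np}$ recovers $\operatorname{sgn}(\boldsymbol\Omega_0)$.*

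With the choice (3.3) and $M_p=o(p_dt/\sqrt p)$, one has $\varepsilon=O(M_pt)$. Part (a) then gives the rates in Theorem 2 of ZFH for columnwise solutions. As in CARE, symmetry makes the factor $\sqrt p$ in their spectral bound unnecessary.

## 4. Comparison with earlier proofs

Table 1 lists the steps that are replaced. The part of the supplement of ZFH containing their proof of Theorem 1 was not available to me. The step-by-step comparison is therefore with the CLIME and CARE analyses on which their work builds.

**Table 1.** Steps in earlier analyses and their replacements.

| Task | Earlier analyses | This paper |
|---|---|---|
| Second moments, light tails | Exponential moment argument | Lemma 1 with $L=\infty$ |
| Second moments, heavy tails | Truncation, bias estimate and Bernstein's inequality | Lemma 1 with $L=1$ |
| Sample means | A further argument in each regime | Lemma 1 with $V=1$ |
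| Log-ratio transformation | Transfer of tail conditions for large $p$, using $M_p=o(\sqrt p)$ | The bounds (2.2) |

The proof invokes no result of these papers or of ZFH. Its only probabilistic tools are independence, Markov's inequality and the union bound.

## 5. Conclusion

The entrywise rate of Amcoda follows from one deviation lemma, which makes the true precision matrix feasible, and one identity, which converts feasibility into an error bound. The compositional structure enters only through (2.2). In particular, the block sizes affect the bound only through $p$ and $p_d$. Whether the order $M_p^2/\sqrt{p_d}$ of the identification term can be improved is not addressed here.

## Supplementary Material

### S1 Proof of Lemma 1

Put $h(x)=x^2\exp\{\min(|x|,L)\}$ and $\psi(x)=1+x+h(x)$. Then $\psi(x)\ge1+x+x^2>0$ for all $x$, and Taylor's theorem gives $e^x\le\psi(x)$ for $|x|\le L$. The constant $U=1$ also satisfies (3.4), and it has $tU^2\le L$.

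Let $W=\pm UV$ with $U,V\in\mathcal Z\cup\{1\}$. Since $|W|\le\max(U^2,V^2)$ and $h(x)$ increases with $|x|$, we have $h(tW)\le h(tU^2)+h(tV^2)$. Hence, by (3.4),

$$
E\psi(tW)\le1+tEW+2Bt^2\le\exp(tEW+2Bt^2).
$$

By independence and Markov's inequality, the bound

$$
\prod_{s=1}^n\psi(tW_s)\le\exp\{nt(EW+\kappa t)\} \tag{S1.1}
$$

fails with probability at most $\exp\{-(\theta+2)nt^2\}=p^{-\theta-2}$. There are at most $2(2p+1)^2\le18p^2$ choices of $W$. Thus, outside an event of the stated probability, (S1.1) holds for every $W$, and $tU_s^2\le L$ for every $U$ and $s$.

In that case $|tW_s|\le L$ for all $s$, so the product in (S1.1) is at least $\exp(nt\overline W)$. Therefore $\overline W\le EW+\kappa t$. The two signs of $W$ give (3.5). ∎

### S2 Proof of Theorem 1

*Choice of $L$.* Under Condition 1(i), take $L=\infty$ and $\eta_2=\min(1,\eta^2/4)$. Since $t\le\eta/2$ and $U^4\le8\eta^{-2}\exp(\eta U^2/2)$, inequality (3.4) holds with $B=e+8K/\eta^2$.

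Under Condition 1(ii), take $L=\eta_2=1$. Since $U^4\le1+|U|^\tau$, inequality (3.4) holds with $B=e(1+K)$. By Markov's inequality,

$$
n\sum_{U\in\mathcal Z}\Pr(tU^2>1)\le2npKt^{\tau/2}=2Kp\,n^{1-\tau/4}(\log p)^{\tau/4}.
$$

In both cases Lemma 1 gives (3.5) with the required probability. The rest of the proof is deterministic on that event. Set $\eta_1=4r(\kappa+\kappa^2+2r)$.

*Feasibility.* Since $\mathbf G=\mathbf I_p-\mathbf P$ and $\boldsymbol\Sigma_0\boldsymbol\Omega_0=\mathbf I_p$,

$$
\widehat{\boldsymbol\Sigma}_c\boldsymbol\Omega_0-\mathbf G=\mathbf G(\mathbf S-\boldsymbol\Sigma_0)\mathbf G\boldsymbol\Omega_0-\mathbf G\boldsymbol\Sigma_0\mathbf P\boldsymbol\Omega_0. \tag{S2.1}
$$

Let $\boldsymbol v$ be a nonzero column of $\mathbf G\boldsymbol\Omega_0$. Let $U$ be the $k$th coordinate of $\boldsymbol Y$ and let $V=\boldsymbol v^\top\boldsymbol Y/\|\boldsymbol v\|_2$. The $k$th entry of $(\mathbf S-\boldsymbol\Sigma_0)\boldsymbol v$ equals

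$$
\frac{n\|\boldsymbol v\|_2}{n-1}\left\{\overline{UV}-E(UV)-\overline U\cdot\overline V+\frac{E(UV)}n\right\}.
$$

Pairing $U$ and $V$ with the constant $1$ in (3.5) gives $|\overline U|,|\overline V|\le\kappa t$. Also $\|\boldsymbol v\|_2\le r$, $|E(UV)|\le r$, $t\le1$ and $1/n=t^2/\log p\le2t$. The entry is therefore at most $2r(\kappa+\kappa^2+2r)t=\eta_1t/2$ in absolute value. As $\|\mathbf G\|_1\le2$, inequality (2.1) bounds the max-norm of the first term in (S2.1) by $\eta_1t$.

By (2.2), each column of the second term has Euclidean length at most

$$
\frac{\|\boldsymbol\Sigma_0\|_2\|\boldsymbol\Omega_0\|_1}{\sqrt{p_d}}=\frac{\|\boldsymbol\Omega_0\|_1}{\sqrt{p_d}\,\lambda_{\min}(\boldsymbol\Omega_0)}.
$$

So (3.1) makes $\boldsymbol\Omega_0$ feasible, and consequently $\|\widetilde{\boldsymbol\Omega}\|_1\le\|\boldsymbol\Omega_0\|_1\le M_p$.

*Error bound.* Since $\|\boldsymbol\Omega_0\|_1\ge\lambda_{\min}(\boldsymbol\Omega_0)$, condition (3.1) gives $\lambda\ge1/p_d=\|\mathbf G-\mathbf I_p\|_{\max}$. Every feasible $\boldsymbol\Omega$ thus satisfies $\|\widehat{\boldsymbol\Sigma}_c\boldsymbol\Omega-\mathbf I_p\|_{\max}\le2\lambda$. Applying (2.1) to the identity

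$$
\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega_0=\boldsymbol\Omega_0(\widehat{\boldsymbol\Sigma}_c\widetilde{\boldsymbol\Omega}-\mathbf I_p)-(\widehat{\boldsymbol\Sigma}_c\boldsymbol\Omega_0-\mathbf I_p)^\top\widetilde{\boldsymbol\Omega}
$$

yields $\|\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_{\max}\le4M_p\lambda$. Because $\boldsymbol\Omega_0$ is symmetric, every entry of $\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0$ is an entry of $\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega_0$. This proves (3.2). ∎

**Remark.** A larger $L$ sharpens part (b) without changing $\eta_1$ or $\eta_2$. Take $L=1+(\tau/2-2)\log(1/t)$. When $tU^2>1$, we have $U^4e^L\le e|U|^\tau$, so (3.4) still holds with $B=e(1+K)$. The last term in (b) is then divided by $L^{\tau/2}$. For $p\le Cn^{\tau_0}$ it becomes $O\{n^{1+\tau_0-\tau/4}(\log n)^{-\tau/4}\}$. This tends to zero even at the endpoint $\tau_0=\tau/4-1$, which ZFH exclude.

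### S3 Proof of Corollary 1

*Part (a).* Let $\boldsymbol a$ and $\boldsymbol b$ be corresponding columns of $\boldsymbol\Omega_0$ and $\widehat{\boldsymbol\Omega}$. Feasibility, columnwise minimality and the symmetrization rule give $\|\boldsymbol b\|_1\le\|\boldsymbol a\|_1$. By the triangle inequality and (3.2),

$$
|b_k-a_k|+|a_k|-|b_k|\le2\min(|a_k|,\varepsilon)\le2|a_k|^q\varepsilon^{1-q}.
$$

Summing over $k$ gives $\|\boldsymbol b-\boldsymbol a\|_1\le2s_0(p)\varepsilon^{1-q}$. The other two bounds follow because a symmetric $p\times p$ matrix satisfies $\|\mathbf A\|_2\le\|\mathbf A\|_1$ and $\|\mathbf A\|_{\mathrm F}^2\le p\|\mathbf A\|_1\|\mathbf A\|_{\max}$.

*Part (b).* By (3.2), the estimate of a zero entry has absolute value at most $\tau_{np}$ and is removed. The estimate of a nonzero entry has the correct sign and absolute value above $\tau_{np}$, so it is kept. ∎
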